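# A short proof of consistency, barring escape to the boundary, for the Wasserstein registration of warped distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agulló-Antolín, Cuesta-Albertos, Lescornel and Loubes estimate the warping parameters of $J$ deformed samples by minimizing a Wasserstein alignment criterion, and they state that the estimator is strongly consistent. We give a short proof that uses Lipschitz test functions and the scalar strong law of large numbers in place of the theory of weak convergence. Under their assumptions, the estimator converges almost surely to the true parameter unless it accumulates at a boundary point missing from the parameter set. The original proof needs this proviso too, without stating it, and a counterexample shows that it cannot be dropped.

*Keywords:* Wasserstein distance, registration, deformation model, strong consistency.

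## 1. Introduction

This paper deals with the registration of $J$ samples, each of which is a parametric deformation of a sample from one unknown template $\mu$. The observations are

$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J, \tag{1}$$

where the family $(\varphi_\lambda)_{\lambda\in\Lambda}$ is known and the $\varepsilon_{ij}$ are i.i.d. with law $\mu$. Agulló-Antolín et al. (2015), hereafter ACLL, estimate $\theta^\star$ by undoing the deformations so that each sample is as close as possible, in Wasserstein distance, to the pooled sample. Their main result, Theorem 3.1, asserts almost sure consistency on a complete separable metric space under five assumptions, recalled below as **A1** to **A5**. Its proof combines the description of Wasserstein convergence through weak convergence, the Portmanteau theorem, tightness, Skorokhod's representation and several nested subsequences.

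We know of no other proof at this level of generality. Lescornel and Loubes (2012) align the data on a reference sample. For a barycentric criterion on the real line, with smooth deformations and a compact parameter set, del Barrio et al. (2015, 2019) obtain convergence in probability. Pal et al. (2025, Proposition 2.2) prove stability of optimal alignments on compact spaces, again through Skorokhod's representation. In Bassetti et al. (2006) and Bernton et al. (2019), the parameter indexes a deterministic law, whereas here it acts on the empirical measure itself.

Our proof rests on one observation. A wrong parameter is detected by a single Lipschitz function, and the same function detects all nearby parameters. A bump function likewise detects all large parameters. Each of these sets is then ruled out by comparing two sample means, so one lemma gives both the boundedness of the estimator and the identification of its limit. The tools are the strong law for real random variables, dominated convergence and the triangle inequality for the Wasserstein distance.

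Taking suprema over small neighbourhoods and then covering the parameter set is the device of Wald (1949); see also van der Vaart (1998, Theorem 5.14). Wald's theorem concerns criteria that are sample means, which the alignment criterion is not. We apply his device to test functions instead, where boundedness removes all integrability conditions. Comparing the estimator with $\theta^\star$ and using the first sample as an anchor are steps taken from ACLL.

One point of the original statement has to be corrected. ACLL allow any open set $\Lambda$, and their proof applies the continuity and identifiability assumptions at an accumulation point of the estimator. That point may lie on the boundary of $\Lambda$, where nothing has been assumed. **Read literally for every open $\Lambda$, their theorem is false**, as Section 4.2 shows. Under exactly their assumptions, we prove that accumulation on the boundary is the only possible failure. This gives their conclusion whenever it holds, and always when $\Lambda=\mathbb R^p$.

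Section 2 sets up the model and the estimator. Section 3 states the assumptions and the results, including two conditions that exclude the boundary. Section 4 contains examples and the counterexample. The proofs of the results of Section 3 are in Section 5.

## 2. A deformation model and its alignment criterion

Let $(E,d)$ be a complete separable metric space, let $I_a,I_b\subset E$, and let $\Lambda\subset\mathbb R^p$. We do not need $\Lambda$ to be open. Each $\varphi_\lambda$ maps $I_a$ to $I_b$. In (1), the $\varepsilon_{ij}$ take values in $I_a$, and the $X_{ij}$ are $I_b$-valued random variables with law $\mu_j$.

For probabilities $P,Q$ on $E$ with finite second moments, the 2-Wasserstein distance is defined by

$$W_2^2(P,Q)=\inf_\pi\int d(x,y)^2\,d\pi(x,y),$$

where $\pi$ ranges over the couplings of $P$ and $Q$. It is a metric (Villani, 2009, Chapter 6). If $f$ is $L$-Lipschitz, integrating $f(x)-f(y)$ against a coupling and using the Cauchy–Schwarz inequality gives

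$$\Big|\int f\,dP-\int f\,dQ\Big|\le L\,W_2(P,Q). \tag{2}$$

As in ACLL, the first sample is the reference. Thus $\theta_1$ is held at the known value $\theta_1^\star$, and the free parameter is $\theta=(\theta_2,\dots,\theta_J)\in\Theta=\Lambda^{J-1}$. Let $\mu_j(\theta)$ be the law of $\varphi_{\theta_j}^{-1}(X_{1j})$, and let $\mu_j^{(n)}(\theta)$ be the empirical law of $\big(\varphi_{\theta_j}^{-1}(X_{ij})\big)_{i\le n}$. Write $\mu(\theta)$ and $\mu^{(n)}(\theta)$ for their averages over $j=1,\dots,J$. The criterion and its empirical version are

$$M(\theta)=\sum_{j=1}^J W_2^2\big(\mu_j(\theta),\mu(\theta)\big),\qquad M_n(\theta)=\sum_{j=1}^J W_2^2\big(\mu_j^{(n)}(\theta),\mu^{(n)}(\theta)\big).$$

Since $\mu_j(\theta^\star)=\mu$ for every $j$, we have $M(\theta^\star)=0$.

The estimator of ACLL is any minimizer of $M_n$. More generally, we let $\widehat\theta^{(n)}$ be any sequence in $\Theta$ such that

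$$M_n\big(\widehat\theta^{(n)}\big)\le M_n(\theta^\star)+o(1)\quad\text{almost surely (a.s.)}. \tag{3}$$

This also covers approximate minimizers, which always exist. No measurability of $\widehat\theta^{(n)}$ is required.

## 3. Estimation of the deformation parameters

### 3.1. Assumptions

The assumptions are those of ACLL. Balls are open, and $\varphi_\lambda(B)$ stands for $\varphi_\lambda(B\cap I_a)$.

**(A1)** Each $\varphi_\lambda$ is a bijection from $I_a$ onto $I_b$.

**(A2)** Each $\mu_j(\theta)$ has a finite second moment. In particular, so does $\mu$.

**(A3)** The map $(\lambda,x)\mapsto\varphi_\lambda^{-1}(x)$ is continuous on $\Lambda\times I_b$.

**(A4)** Given a ball $B$ and $\nu>0$, one can find $H>0$ and a closed set $S$ such that $\mu_j(S)<\nu$ for all $j$, and $\varphi_\lambda(B)\subset S$ for all $\lambda\in\Lambda$ with $\|\lambda\|>H$.

**(A5)** The minimizer of $M$ on $\Theta$ is unique.

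### 3.2. Main result

**Theorem 3.1.** *Assume **A1** to **A5**. Almost surely, the sequence $(\widehat\theta^{(n)})$ is bounded and has no accumulation point in $\Theta$ other than $\theta^\star$. Consequently,*

$$\widehat\theta^{(n)}\longrightarrow\theta^\star\quad\text{a.s.}$$

*if and only if the sequence a.s. has no accumulation point in $\overline\Theta\setminus\Theta$. This is automatic when $\Lambda$ is closed, in particular when $\Lambda=\mathbb R^p$.*

The proof is given in the Appendix and goes through two lemmas.

- First, every registered sample approaches the template.

  **Lemma 3.2.** *Under **A1** to **A3**, almost surely, $W_2\big(\mu_j^{(n)}(\widehat\theta^{(n)}),\mu\big)\to0$ for every $j$, and $W_2\big(\mu^{(n)}(\widehat\theta^{(n)}),\mu\big)\to0$.*

- Second, one test function can exclude a whole set of parameters.

  **Lemma 3.3.** *Assume **A1** to **A3**, and fix $j\ge2$ and $U\subset\mathbb R^p$. Suppose that a Lipschitz function $f:E\to[0,1]$ and a Borel function $g:I_b\to[0,1]$ satisfy*

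  $$f\circ\varphi_\lambda^{-1}\le g\quad\text{for all }\lambda\in U\cap\Lambda,\qquad\text{and}\qquad\int g\,d\mu_j<\int f\,d\mu .$$

  *Then, almost surely, $\widehat\theta_j^{(n)}\in U$ for only finitely many $n$.*

Lemma 3.2 also contains Proposition 3.4 of ACLL, on the estimation of the template. The linear structure and the differentiability and envelope conditions assumed there are not needed.

The proof of Theorem 3.1 handles the boundary as soon as either **A4**, or **A3** and **A5**, extend to it.

**Proposition 3.4.** *Assume **A1** to **A5**, and suppose that each $\lambda_0\in\overline\Lambda\setminus\Lambda$ satisfies one of the following conditions.*

**(B1)** *Assumption **A4** holds with $\|\lambda\|>H$ replaced by $\|\lambda-\lambda_0\|<1/H$.*

**(B2)** *The limit $\psi(x)=\lim_{\lambda\to\lambda_0}\varphi_\lambda^{-1}(x)$ exists in $E$ for every $x\in I_b$, and for each $j\ge2$ the law of $\psi(X_{1j})$ differs from $\mu$.*

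*Then $\widehat\theta^{(n)}\to\theta^\star$ a.s.*

In particular, the statement of ACLL is valid for every open $\Lambda$ if "$\|\lambda\|>H$" in **A4** is read as "$\lambda$ lies outside some compact subset of $\Lambda$".

## 4. Applications

### 4.1. Example 1: Scale, logarithmic and affine models

In the scale model of ACLL, $\varphi_\lambda^{-1}(x)=\lambda x$ and $\Lambda=\mathbb R\setminus\{0\}$. In their logarithmic model, $\varphi_\lambda^{-1}(x)=e^{\lambda x}$, and we take $\Lambda=(0,\infty)$. In both cases the only boundary point is $\lambda_0=0$, where $\psi$ is a constant $c$, equal to $0$ and $1$ respectively. If $\mu$ were the point mass at $c$, then $M$ would vanish identically, contrary to **A5**. So **B2** holds, and **A1** to **A5** suffice for consistency in these two models.

In the location/scale and affine models, $\varphi_\lambda^{-1}(x)$ is a polynomial in $\lambda$. The limit $\psi$ therefore always exists, and **B2** only asks that no boundary parameter map $\mu_j$ onto the template.

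### 4.2. Example 2: Translations along a loop

We now show that **A1** to **A5** alone do not give consistency. The reason is the familiar one that a unique minimum need not be well separated (van der Vaart, 1998, Section 5.2).

Take $E=I_a=I_b=\mathbb R^2$, $J=2$, $\Lambda=(-3,3)$ and $\theta_1^\star=\theta_2^\star=0$. Let $\mu$ be uniform on the two points $(0,0)$ and $(1,0)$. Let $\gamma:[0,3]\to\mathbb R^2$ be affine between consecutive integers, with

$$\gamma(0)=\gamma(3)=(0,0),\qquad\gamma(1)=(0,1),\qquad\gamma(2)=(1,0),$$

and set $\varphi_\lambda^{-1}(x)=x+\gamma(|\lambda|)$.

Assumptions **A1** to **A3** are clear, and **A4** holds with $H=3$ and $S=\emptyset$. If $M(\lambda)=0$, comparing means gives $\gamma(|\lambda|)=(0,0)$, hence $\lambda=0$. So **A5** holds. The criterion $M_n$ is a continuous function of the shift $\gamma(|\lambda|)$, which ranges over the whole perimeter of a triangle. Hence $M_n$ attains its minimum.

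Let $a$ and $b$ be the proportions of the point $(1,0)$ in the two samples, and suppose that $D=a-b>0$.

- For $|\lambda|\le1$ the shift is vertical. Projection on the first axis does not increase $W_2$, and it turns the two samples and their mixture into Bernoulli laws with parameters $a$, $b$ and $(a+b)/2$. The squared distance between two Bernoulli laws is the absolute difference of their parameters. Thus $M_n(\lambda)\ge D/2+D/2=D$.

- For $\lambda=3-D$ the shift is $(D,0)$. Along the first axis, send mass $1-a$ from $0$ to $D$, mass $D$ from $1$ to $D$, and mass $b$ from $1$ to $1+D$. This couples the two samples at cost $(1-D)D^2+D(1-D)^2=D(1-D)$. Moving half of the mass takes either sample to the mixture at half this cost. Thus $M_n(3-D)\le D(1-D)<D$.

Every minimizer therefore satisfies $|\widehat\theta^{(n)}|>1$ on the event $\{D>0\}$. By the central limit theorem, the probability of this event tends to $1/2$. The estimator does not converge to $\theta^\star$, even in probability.

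## 5. Appendix

### 5.1. Proof of Theorem 3.1

**Proof of Lemma 3.2.** We start from a classical fact (for Banach spaces, see Bickel and Freedman, 1981). If $P_n$ is the empirical law of $n$ i.i.d. variables with law $\mu$, then

$$W_2(P_n,\mu)\to0\quad\text{a.s.} \tag{4}$$

For completeness, here is the usual proof by quantization. Let $(x_k)$ be dense in $E$, let $q_m(x)$ be the first of $x_1,\dots,x_m$ nearest to $x$, and put $h_m(x)=d(x,q_m(x))^2$. Then $h_m\downarrow0$, and $h_1$ is $\mu$-integrable by **A2**, so $\int h_m\,d\mu\to0$. Coupling $x$ with $q_m(x)$ gives

$$W_2(P_n,\mu)\le\Big(\int h_m\,dP_n\Big)^{1/2}+W_2\big(P_n\circ q_m^{-1},\,\mu\circ q_m^{-1}\big)+\Big(\int h_m\,d\mu\Big)^{1/2}.$$

The two measures in the middle term live on a fixed finite set, and by the strong law the differences of their weights tend to $0$ a.s. Leaving their common mass in place shows that this term tends to $0$. Applying the strong law to $h_m$ as well, we get $\limsup_n W_2(P_n,\mu)\le2(\int h_m\,d\mu)^{1/2}$ a.s. Letting $m\to\infty$ proves (4).

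Now each $\mu_j^{(n)}(\theta^\star)$ is the empirical law of $n$ of the $\varepsilon_{ij}$, and $\mu^{(n)}(\theta^\star)$ is that of all $nJ$ of them. By (4), $M_n(\theta^\star)\to0$ a.s., and by (3), $M_n(\widehat\theta^{(n)})\to0$ a.s. The first sample does not depend on $\theta$. Passing through the pooled sample and then the first sample, we obtain

$$W_2\big(\mu_j^{(n)}(\widehat\theta^{(n)}),\mu\big)\le2\,M_n\big(\widehat\theta^{(n)}\big)^{1/2}+W_2\big(\mu_1^{(n)}(\theta^\star),\mu\big)\longrightarrow0\quad\text{a.s.}$$

The same bound holds for $\mu^{(n)}(\widehat\theta^{(n)})$. □

**Proof of Lemma 3.3.** Whenever $\widehat\theta_j^{(n)}\in U$,

$$\frac1n\sum_{i=1}^n f\Big(\varphi^{-1}_{\widehat\theta_j^{(n)}}(X_{ij})\Big)\le\frac1n\sum_{i=1}^n g(X_{ij}).$$

Almost surely, the left side tends to $\int f\,d\mu$ by Lemma 3.2 and (2), while the right side tends to the smaller number $\int g\,d\mu_j$ by the strong law. So the inequality holds only finitely often. □

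**Proof of the theorem.** Fix $j\ge2$.

**Step 1.** *Large parameters.* Choose a ball $B=B(x_0,R)$ with $\mu(B)>0$, and let $f=(1-d(\cdot,x_0)/R)_+$. Apply **A4** to $B$ with $\nu=\int f\,d\mu>0$. Since $f\le\mathbf 1_B$, we have $f\circ\varphi_\lambda^{-1}\le\mathbf 1_S$ whenever $\|\lambda\|>H$. Lemma 3.3 with $g=\mathbf 1_S$ shows that $(\widehat\theta_j^{(n)})$ is a.s. bounded.

**Step 2.** *Wrong parameters.* Let $\lambda_0\in\Lambda\setminus\{\theta_j^\star\}$ and $\psi=\varphi_{\lambda_0}^{-1}$. The law of $\psi(X_{1j})$ is not $\mu$. Otherwise, replacing $\theta_j^\star$ by $\lambda_0$ in $\theta^\star$ would give a second zero of $M$, contrary to **A5**.

Lipschitz functions $f:E\to[0,1]$ separate probabilities, because $(1-k\,d(\cdot,F))_+\downarrow\mathbf 1_F$ for every nonempty closed set $F$. Replacing $f$ by $1-f$ if necessary, we find one with

$$\int f\circ\psi\,d\mu_j<\int f\,d\mu .$$

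Let $U_k$ be the open ball of $\mathbb R^p$ with centre $\lambda_0$ and radius $1/k$, and put

$$g_k=\sup_{\lambda\in U_k\cap\Lambda}f\circ\varphi_\lambda^{-1}.$$

By **A3**, $g_k$ is lower semicontinuous, hence Borel, and $g_k\downarrow f\circ\psi$ pointwise. Dominated convergence gives $\int g_k\,d\mu_j<\int f\,d\mu$ for some $k$. By Lemma 3.3, $(\widehat\theta_j^{(n)})$ a.s. visits this ball $U_k$ only finitely often.

**Step 3.** *Conclusion.* Since $\mathbb R^p$ has a countable base, countably many of the balls from Step 2 cover $\Lambda\setminus\{\theta_j^\star\}$. Outside a single null set, none of them contains an accumulation point of $(\widehat\theta_j^{(n)})$. This holds for every $j\ge 2$ and, with Step 1, proves the first assertion. The second follows because a bounded sequence in a Euclidean space converges to $\theta^\star$ exactly when it has no other accumulation point. □

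### 5.2. Proof of Proposition 3.4

Fix $j\ge2$ and $\lambda_0\in\overline\Lambda\setminus\Lambda$. Under **B1**, the pair $(f,\mathbf 1_S)$ of Step 1 works for a ball around $\lambda_0$. Under **B2**, the map $\psi$ is Borel as a pointwise limit of continuous maps, and Step 2 applies to it from its second paragraph on. In both cases, some open ball around $\lambda_0$ is a.s. visited only finitely often by $(\widehat\theta_j^{(n)})$.

Step 3 now applies to $\overline\Lambda\setminus\{\theta_j^\star\}$. Almost surely, the bounded sequence $(\widehat\theta_j^{(n)})$ has $\theta_j^\star$ as its only accumulation point, so it converges to $\theta_j^\star$. □
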